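\documentclass[11pt, onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\MPI}{I_{\mathrm{MPI}}}
\newcommand{\Ent}{\mathrm{Ent}}

\begin{document}

\title{The Resolution Needed to Cluster and Register Many Images with Arbitrary Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

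\begin{abstract}
We determine, up to polylogarithmic factors, how many pixels are needed to cluster and register images taken in $m$ modalities, for every joint distribution of the $m$ pixel values. The answer is the reciprocal of the minimum swap information, a Jensen--Shannon counterpart of the minimum partition information. The bounds are non-asymptotic and independent of the alphabet size. They hold for any number of modalities and scenes and for any group of non-overlapping transformations, and they require no dependence among small sets of images. For a class that includes all linear and all Gaussian models, we show that the minimum partition information itself gives the resolution to within a factor $O(\log m)$, and that this factor is unavoidable. The upper bounds can be attained universally over a finite family of distributions, whereas full universality can cost exponentially many pixels.
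\end{abstract}

\section{Introduction}

Consider an archive in which every patient was imaged by the same large battery of sensors, and in which the labels and the positioning of the scans have been lost. How many pixels must each scan have before the archive can be put back in order?

If every two scans of a patient are noticeably dependent, one can match and align them two at a time. In general this fails. The dependence may be spread thinly over many pairs, it may be visible only in large sets of scans, and the sets that carry it may change from pixel to pixel. We seek one functional of the joint distribution that gives the required resolution in all these cases.

\subsection{Prior Work}

Raman and Varshney \cite{RV17} formulated joint clustering and registration for images that are jointly corrupted by a memoryless channel. They clustered by partition information and asked how the number of pixels $n$ must scale with the number of images $m$. Assuming that every pair of images of a scene is dependent, they obtained $n=\Theta(\log m)$ by registering blocks of constant size. Their finite-sample analysis \cite{RV20} concerns two images.

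Without transformations, the clustering problem is known as database alignment \cite{CMK18,DCK19,WYFM26}. The closest work to ours is by Wang and Hu \cite{WH26}. For fixed $m$ and a growing number $\ell$ of scenes, they show that the minimum partition information gives the sharp threshold for matching almost all scenes. They also find thresholds for exact matching in several regimes. Their guarantee for almost exact matching extends to $m\log m=o(\log\ell)$, and to $\log m=o(\log \ell)$ for weakly correlated Gaussian views. Larger $m$ has been studied in structured models, such as independent noisy copies of a template \cite{RBO20} and independent pairwise measurements \cite{CSG16}. We know of no characterization for general distributions and unrestricted $m$.

The minimum partition information is the capacity of multiterminal secret key agreement \cite{CN04,Chan15}. Tests against products over partitions were used for that problem by Tyagi and Watanabe \cite{TW14}, and our Cor.~\ref{cor:test} is in their spirit. We also borrow two ideas from graph algorithms. One is to contract components in rounds with fresh samples, as in the sampling theorems of \cite{Karger99,CCV09}. The other is to find a well-connected subset by recursively removing sparse cuts, as in \cite{KVV04}.

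\subsection{Our Contributions}

We define the minimum swap information $K$, a functional of two samples from the pixel distribution. Our main result, Thm.~\ref{thm:main}, states that $1/K$ pixels are necessary and sufficient up to polylogarithmic factors, for every distribution. Thus Fano's inequality, applied to the worst partition of the modalities, is essentially the only obstruction. In particular, registering one scene and clustering two untransformed scenes need nearly the same resolution.

A direct union bound does not give this, since there are exponentially many wrong alignments in $m$ while $n$ may be polylogarithmic. Our proof has two parts. We first cluster two scenes by a random merging process, which yields one test that rejects the products over all partitions simultaneously. We then show that a registration error would produce a partition that this test could not reject.

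For linear and Gaussian models we obtain tighter bounds in terms of the minimum partition information (Thm.~\ref{thm:log}). Finally, we examine how much knowledge of the distribution is needed. Our results concern resolution only, and the algorithms are not computationally efficient.

\section{Model}

Logarithms are natural unless a base is shown. The symbols $c,C$ denote positive absolute constants when they appear as factors in bounds.

\subsection{Image and Noise}

There are $\ell\geq1$ scenes, each imaged once in each of $m\geq2$ modalities. A scene produces an $m\times n$ array whose $j$th row is its image in modality $j$. The $\ell n$ columns of these arrays are i.i.d.\ with an arbitrary law $p$ on $[r]^m$, which accounts for both the prior and the joint channel of \cite{RV17}. Let $\bfX_j$ be the list of the $\ell$ images in modality $j$, and let $\bfX=(\bfX_1,\dots,\bfX_m)$. Until Sec.~\ref{sec:univ}, $p$ is known.

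For $S\subseteq[m]$, let $p_S$ be the marginal of $p$. For a partition $P$ of $[m]$, let $p_P=\prod_{S\in P}p_S$. We use the same symbols for the laws of arrays with i.i.d.\ columns. For an array $x$ and disjoint sets of rows $A,B$, the information densities are
\[
\imath_x(A;B)=\log\frac{p(x_{A\cup B})}{p(x_A)p(x_B)},\qquad \imath_x(P)=\log\frac{p(x)}{p_P(x)}.
\]
The first is zero if $A$ or $B$ is empty. If $P$ is obtained from $\{[m]\}$ by successively splitting blocks in two, then $\imath_x(P)$ is the sum of $\imath_x(A;B)$ over the splits.

\subsection{Image Transformations}

Let $\Pi$ be a known group of permutations of $[n]$, not necessarily commutative. We assume that its elements are \emph{non-overlapping}: if $\pi\neq\pi'$, then $\pi(i)\neq\pi'(i)$ for all $i$. Examples are the cyclic translations of a grid of any dimension, the rotations of a polar grid, and the trivial group. We put $q=\ell|\Pi|$ and assume $q\geq2$.

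Let $\Omega$ be the group of operations that reorder a list of $\ell$ images and apply an element of $\Pi$ to each image, so that $|\Omega|=\ell!\,|\Pi|^\ell$. We observe $\bfY_j=\omega_j\bfX_j$ for $j\in[m]$, where the $\omega_j$ are uniform on $\Omega$ and independent of each other and of $\bfX$.

\subsection{Performance Metric}

\begin{defn}
An estimate $(\hat\omega_1,\dots,\hat\omega_m)$ is \emph{correct} if $\hat\omega_j^{-1}\omega_j$ does not depend on $j$. The \emph{error probability} $P_e$ of an algorithm is the probability that its estimate is not correct.
\end{defn}

A correct estimate sorts all images by scene and aligns the images of each scene with one another. The case $\ell=1$ is multi-image registration.

\section{Multivariate Information Functionals}

For a partition $P$ with $|P|\geq2$, the partition information and its minimum are \cite{Chan15}
\[
I_P=\frac{D(p\|p_P)}{|P|-1},\qquad \MPI=\min_{|P|\geq2}I_P .
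\]

\begin{defn}
Let $Z$ be an $m\times2$ array with independent columns of law $p$, and let $\tau$ be independent and uniform on $\{0,1\}^P$. Form $\tau Z$ by exchanging the two columns within each block $S$ that has $\tau_S=1$. The \emph{swap information} of $P$ and the \emph{minimum swap information} are
\[
K_P=\frac{I(\tau;\tau Z)}{|P|-1}=\frac{H(\tau Z)-H(Z)}{|P|-1},\qquad K=\min_{|P|\geq2}K_P .
\]
\end{defn}

The law of $Z$ is invariant under swapping all blocks, and $p_P$ is invariant under every swap. Hence $K\leq\min\{\log2,\,2\MPI\}$. Moreover, $K=0$ exactly when the modalities split into independent groups.

\begin{theorem}\label{thm:main}
The following hold for every $p$, $m$, $\ell$ and $\Pi$.
\begin{enumerate}
\item[(a)] If some algorithm has $P_e\leq1/4$, then $n\geq c/(K\log^4(2m))$. If also $\ell\geq2$, then $n\geq1/(9K)$.
\item[(b)] If $K>0$ and $\epsilon\in(0,1)$, then some algorithm has $P_e\leq\epsilon$ whenever
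\[
n\geq\frac{C}{K}\log^{12}\frac{mq}{K\epsilon}.
\]
\end{enumerate}
\end{theorem}

The proof occupies Secs.~\ref{sec:two} and \ref{sec:joint}.

\begin{remark}
One cannot replace $K$ by $\min\{1,\MPI\}$. Let two uniform pixels on $[r]$ be copies of each other with probability $\delta$, and independent otherwise. Then $K\leq2\delta\log2$, while $\MPI\to\infty$ as $r\to\infty$. Nor is it enough to minimize over bipartitions. If $p$ is uniform on the binary words of even weight, every bipartition has swap information $\frac12\log2$, but $K\leq(2\log2)/(m-1)$.
\end{remark}

We use swap information through test functions. Fix $d\geq1$, and call an $m\times d$ array $Z$ with i.i.d.\ columns of law $p$ a \emph{letter}. Let $f\geq0$ be a function of a letter and let $U\subseteq P$ be a set of blocks. Write $f_U(z)$ for the mean of $f$ when the blocks in $U$ are copied from $z$ and the other blocks are drawn independently from their marginals.

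\begin{defn}
The function $f$ is a \emph{$\kappa$-witness} for $P$ if $f_U\leq2^{|U|}$ for all $U\subseteq P$, and $\E\log f(Z)\geq\kappa(|P|-1)$.
\end{defn}

\begin{lemma}\label{lem:witness}
Let $G$ be a nontrivial group of permutations of $[d]$, and let $\tau$, uniform on $G^P$, act on a letter block by block. Then $P$ has a $\kappa$-witness with $\kappa=I(\tau;\tau Z)/((|P|-1)\log_2|G|)$. In particular, for $d=2$ every partition has a $K$-witness.
\end{lemma}
\begin{IEEEproof}
Let $g(z)=p(z)/\E_\tau p(\tau z)$, with $0/0=0$. Then $\E\log g(Z)=I(\tau;\tau Z)$ and $\sum_\tau g(\tau z)\leq|G|^{|P|}$. So the average of $g(\tau z)$ over those $\tau$ that are trivial on $U$ is at most $|G|^{|U|}$. Independently drawn blocks have a law invariant under such $\tau$, and hence $g_U\leq|G|^{|U|}$. By Jensen's inequality, $f=g^{1/\log_2|G|}$ is the required witness.
\end{IEEEproof}

\section{Clustering of Two Scenes}\label{sec:two}

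In this section $\ell=2$ and $\Pi$ is trivial.

\begin{theorem}\label{thm:two}
Let $\kappa\in(0,1]$. Suppose that every partition with at least two blocks has a $\kappa$-witness on letters of $d$ columns. Then $Cd\kappa^{-1}\log^4(2m/\kappa)$ pixels suffice to cluster two scenes with $P_e\leq0.01$.
\end{theorem}

\subsection{Random Merging}

For a sufficiently large absolute constant $C_0$, set
\[
\Lambda=C_0\log(2m/\kappa),\quad \Lambda'=\Lambda(1+\log_2m),\quad T=e^{\Lambda/2},\quad R=\lceil\Lambda\rceil,\quad \rho=\lceil24\Lambda'\kappa^{-1}\log(600m)\rceil .
\]
Let $\psi(s)=\Lambda s\log_2s$. Then
\begin{equation}\label{eq:psi}
\psi(s+s')-\psi(s)-\psi(s')\geq\Lambda\min\{s,s'\}.
\end{equation}

A \emph{stack} is a set of observed images with distinct modalities. Alg.~\ref{alg:merge} maintains a partition of the $2m$ images into stacks. It works in rounds, each of which reads a window of unused pixel positions. The stacks present at the start of a round are the \emph{blocks} of that round.

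A \emph{collection} $S$ is a nonempty set of current stacks whose union is again a stack. Its size $|S|$ is the number of blocks in this union. Let $p(S)$ be the probability of its pixels in the window under the marginal of $p$ for its modalities. Its \emph{weight} is
\[
w(S)=\frac{p(S)\,e^{-\psi(|S|)}}{\prod_{S'\in S}p(S')\,e^{-\psi(|S'|)}},
\]
or zero if the denominator vanishes. A collection of two or more stacks is \emph{eligible} if all its proper subcollections have weight at most $1$.

\begin{algorithm}[t]
\caption{Random Merging}
\label{alg:merge}
\begin{algorithmic}
\STATE Place each image in its own stack.
\FOR{$\rho$ rounds}
\STATE Draw $a\in\{0,\dots,R\}$ with probability $2^{-a-1}$. With the remaining probability, skip the round.
\STATE Take a window of $2^a$ unused letters, and draw a duration uniformly from $[0,T]$.
\STATE For this duration, run the continuous-time Markov chain in which each eligible collection $S$ merges into one stack at rate $w(S)$.
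\ENDFOR
\STATE Output the stacks.
\end{algorithmic}
\end{algorithm}

\subsection{Error Analysis}

Assume for now an unlimited supply of letters. Call a collection \emph{mixed} if it contains images of both scenes. The \emph{ideal process} is the algorithm with mixed merges suppressed. Given the window sizes and durations, it consists of two independent processes, one for each scene. The algorithm agrees with it until the first mixed merge.

\begin{lemma}\label{lem:mixed}
The probability of a mixed merge is at most $8\rho m^2Te^{-\Lambda}$.
\end{lemma}
\begin{IEEEproof}
It suffices to bound the expected integral of the total rate of mixed merges along the ideal process. Fix a round, and condition on earlier rounds and on the window size and duration.

Write a mixed eligible collection as $A\cup B$, where $A$ and $B$ come from different scenes and $|B|\leq|A|$. Then $w(B)\leq1$, and $A$ is eligible or a single stack. By \eqref{eq:psi},
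\[
w(A\cup B)\leq w(A)\,e^{-\Lambda|B|}\,\frac{p(A\cup B)}{p(A)p(B)}.
\]
Sum the right side over all nonempty sets $B$ of blocks of the other scene whose modalities are disjoint from those of $A$. This range does not depend on the other scene's current window. Given the data and the trajectory of the scene of $A$, the pixels of $B$ have their marginal law, so the last factor has mean at most $1$. Also $\sum_Be^{-\Lambda|B|}\leq(1+e^{-\Lambda})^m-1\leq2me^{-\Lambda}$.

The sum of $w(A)$ over the eligible collections of one scene is its total jump rate. Its integral has mean at most $m$, since there are fewer than $m$ jumps. Single stacks contribute at most $mT$. Counting both scenes, the round contributes at most $2(m+mT)\cdot2me^{-\Lambda}$.
\end{IEEEproof}

\begin{lemma}\label{lem:progress}
If a scene has $k$ stacks at the start of a round of the ideal process, then the expected decrease of this number during the round is at least $\kappa(k-1)/(24\Lambda')$.
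\end{lemma}
\begin{IEEEproof}
Assume $k\geq2$. Let $P$ be the partition formed by the blocks of the scene, and let $f$ be its witness. Call a state of the scene \emph{quiet} if all its collections have weight at most $1$. In any other state, a minimal collection of weight above $1$ is eligible, so the jump rate exceeds $1$. The expected time spent in such states is therefore at most $m$, and the final state is quiet except with probability $m/T$.

Take independent letters $Z_1,\dots,Z_{2^R}$. For each $a\leq R$, run the round from $P$ on the first $2^a$ letters, with independent internal randomness. Let $\mu_a$ be the expected decrease in the number of stacks. If the final state is quiet, let $\calT_a$ be the set of blocks that took part in a merge. Otherwise let $\calT_a=P$. Then
\begin{equation}\label{eq:touched}
\E|\calT_a|\leq2\mu_a+m^2/T .
\end{equation}
Put $U_{R+1}=\calT_{R+1}=P$ and $U_a=U_{a+1}\cap\calT_a$. Given $(U_a,U_{a+1})$, the first $2^a$ letters are exchangeable. All $f_U(Z_i)$ are almost surely positive, so telescoping gives
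\begin{equation}\label{eq:telescope}
\kappa(k-1)\leq\E\log f(Z_1)=\E\log f_{U_0}(Z_1)+\sum_{a=0}^R2^{-a}\,\E\log F_a,\qquad F_a=\prod_{i\leq2^a}\frac{f_{U_{a+1}}(Z_i)}{f_{U_a}(Z_i)}.
\end{equation}
The first term on the right is at most $\E|\calT_0|$.

Fix $a$. If the final state of run $a$ is quiet, put $S=U_{a+1}\cup\calT_a$, which is a union of final stacks. Otherwise put $S=\emptyset$. If $S=\emptyset$, then $F_a=1$. If $S\neq\emptyset$, let the record $\lambda$ consist of $S$, its partition into final stacks, and $U_{a+1}$. The record determines $U_a$, and there are at most $(2m^2)^s$ records with $|S|=s$. Quietness gives
\[
\imath_\lambda:=\log\frac{p(S)}{\prod_{S'\in S}p(S')}\leq\psi(|S|)\leq\Lambda|S|\log_2m .
\]

For each \emph{fixed} record, define $\xi_\lambda=F_ae^{-\imath_\lambda}$ using the sets in that record. Its mean is at most the mean of $F_a$ under the law that makes the stacks of the record independent. That mean is at most $1$, because each block of $U_{a+1}\setminus U_a$ is a stack by itself, and averaging $f_{U_{a+1}}$ over these blocks gives $f_{U_a}$. For the empty record put $\xi_\lambda=1$ and $\imath_\lambda=0$. Applying Jensen's inequality to the \emph{random} record,
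\[
\E\left[\log\xi_\lambda-\Lambda|S|\right]\leq\log\Big(1+\sum_{s\geq1}(2m^2e^{-\Lambda})^s\Big)\leq4m^2e^{-\Lambda}.
\]
Hence $\E\log F_a\leq\Lambda'(\E|\calT_{a+1}|+\E|\calT_a|)+4m^2e^{-\Lambda}$. Substituting in \eqref{eq:telescope} and using \eqref{eq:touched},
\[
\kappa(k-1)\leq6\Lambda'\sum_{a=0}^R2^{-a}\mu_a+\frac{6\Lambda'm^2}{T}+\Lambda'm2^{-R}+8m^2e^{-\Lambda}.
\]
For large $C_0$ the last three terms total at most $\kappa/2$. The expected decrease in a round is $\sum_a2^{-a-1}\mu_a$, and the lemma follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:two}]
By Lem.~\ref{lem:progress}, a given scene ends the ideal process with more than one stack with probability at most $m\exp(-\rho\kappa/(24\Lambda'))\leq1/600$. For large $C_0$, the bound in Lem.~\ref{lem:mixed} is at most $1/300$. The expected number of letters read is $\rho(R+1)/2$. So with probability at least $1-1/300$, at most $150\rho(R+1)=O(\kappa^{-1}\log^4(2m/\kappa))$ letters are needed. The failure probabilities total $0.01$.
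\end{IEEEproof}

\subsection{One Test for All Partitions}

\begin{corollary}\label{cor:test}
Let $K>0$. There is $N\leq CK^{-1}\log^4(2m/K)$ such that, for every integer $M\geq1$, some set $\calG$ of $m\times NM$ arrays satisfies
\[
p(\calG)\geq1-e^{-M/100},\qquad p_P(\calG)\leq e^{-M(|P|-1)/4}\quad\text{for all partitions }P .
\]
\end{corollary}
\begin{IEEEproof}
Apply Thm.~\ref{thm:two} with $d=2$ and $\kappa=K$. Let $z$ consist of the arrays of the two scenes, with $N$ columns in all. Let $g(z)$ be the conditional probability of correct clustering given $z$, and let $\calG_0=\{g>1/2\}$. Then $p(\calG_0)\geq0.98$.

Swapping a set of rows between the two scenes leaves the law of the algorithm's input unchanged. Two swaps lead to different correct answers unless they are equal or complementary. Hence, for each $z$, at most one complementary pair of swaps carries $z$ into $\calG_0$. The law $p_P$ is invariant under $2^{|P|-1}$ such pairs, so $p_P(\calG_0)\leq2^{-(|P|-1)}$.

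Let $\calG$ be the event that at least $0.9M$ of $M$ disjoint groups of $N$ columns lie in $\calG_0$. Hoeffding's inequality gives the first claim. For $|P|\geq2$, the union bound gives $p_P(\calG)\leq2^{0.5M}2^{-0.9M(|P|-1)}$, which implies the second.
\end{IEEEproof}

\section{Large-scale Joint Clustering and Registration}\label{sec:joint}

We return to general $\ell$ and $\Pi$.

\subsection{Necessary Conditions}

\begin{lemma}\label{lem:fano}
Suppose that some algorithm has $P_e\leq1/4$. Let $G$ be a nontrivial subgroup of $\Omega$, let $|P|\geq2$, and let $\tau$ be uniform on $G^P$. Then $I(\tau;\tau\bfX)\geq\frac16(|P|-1)\log|G|$.
\end{lemma}
\begin{IEEEproof}
Apply known independent uniform elements of $\Omega$ to the modalities of $\tau\bfX$, and run the algorithm. With probability at least $3/4$, this recovers $\tau$ up to a common factor, which is one of $k=|G|^{|P|-1}$ equally likely classes. By data processing, the mutual information is at least the binary divergence between $3/4$ and $1/k$. This is at least $\frac16\log k$ for all $k\geq2$.
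\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:main}(a)]
For $\ell\geq2$, let $G$ exchange the first two scenes. Given $\tau$, the $n$ pairs of columns are i.i.d., and the other scenes are irrelevant. So $I(\tau;\tau\bfX)\leq n(|P|-1)K_P$, and Lem.~\ref{lem:fano} gives $nK\geq(\log2)/6\geq1/9$.

For $\ell=1$, take $G=\Pi$. By Lems.~\ref{lem:fano} and \ref{lem:witness}, every partition has a $\frac19$-witness on letters of $n$ columns. By Thm.~\ref{thm:two}, two scenes can then be clustered with $Cn\log^4(2m)$ pixels. By the case already proved, this number is at least $1/(9K)$.
\end{IEEEproof}

\subsection{Achievable Scheme}

Lem.~\ref{lem:mixed} used the independence of the two scenes, whereas a misregistered image consists of the same pixels as the registered one. We therefore need a different argument.

The algorithm draws $\hat\omega$ from the posterior law of $\omega$ given $\bfY$. The reconstruction $\bfX'=(\hat\omega_j^{-1}\bfY_j)_{j\in[m]}$ then has the same law as $\bfX$.

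Fix a scene of $\bfX$ and let $x$ be its array. Its image in modality $j$ appears in $\bfX'$ in some scene and under some transformation. Denote this pair by $\sigma(j)\in[\ell]\times\Pi$, and identify $[\ell]\times\Pi$ with $[q]$. We call any map $[m]\to[q]$ a \emph{pattern}, and $\sigma$ the \emph{error pattern} of the scene. The estimate is correct exactly when all $\ell$ error patterns are constant.

For disjoint $A,B\subseteq[m]$, let $J(A;B)=-2\log\|\sqrt{p_{A\cup B}}\|$. Here the entrywise square root is viewed as a matrix indexed by the values on $A$ and on $B$, and the norm is the operator norm. This is the dependence measure of order $1/2$ of Lapidoth and Pfister \cite{LP19}.

\begin{lemma}\label{lem:pattern}
Let $S=A\cup B$ and $\alpha:S\to[q]$, with $\alpha(A)\cap\alpha(B)=\emptyset$. Let $y$ consist of any fixed set of columns of $x$. Then, for all $t\geq0$,
\begin{align}
\prob{\sigma|_S=\alpha,\ \imath_y(A;B)\geq t}&\leq e^{-t/4},\label{eq:density}\\
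\prob{\sigma|_S=\alpha}&\leq e^{-nJ(A;B)/4}.\label{eq:half}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $E\subseteq\{\sigma|_S=\alpha\}$ be an event of probability $e^{-\zeta}>0$, and work conditionally on $E$. The laws of $\bfX$ and $\bfX'$ each have divergence at most $\zeta$ from a law with independent columns. Let $Q_i$ be the law of column $i$ of $x_S$. Let $\Theta$ be the multiinformation among the columns of $x_S$, that is, the sum of their entropies minus their joint entropy. Then
\begin{equation}\label{eq:budget}
\Theta+\sum_iD(Q_i\|p_S)\leq\zeta .
\end{equation}
For $A'\subseteq S$, let $\phi_i(A')$ be the mutual information between $A'$ and $S\setminus A'$ under $Q_i$.

Color each column of $\bfX'$ red or blue, and give each pixel of $x_S$ the color of the column to which $\alpha$ sends it. The mutual information between the red and the blue pixels is at most that between the red and the blue columns of $\bfX'$, and so at most $\zeta$. Let $A_i$ be the set of red rows in column $i$ of $x_S$. Let $\Theta_{\rm red}$ and $\Theta_{\rm blue}$ be the multiinformations among the red parts and among the blue parts of these columns. Both are at most $\Theta$, by data processing. Expanding the entropies,
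\begin{equation}\label{eq:color}
\sum_i\phi_i(A_i)=I(\text{red};\text{blue})+\Theta_{\rm red}+\Theta_{\rm blue}-\Theta\leq\zeta+\Theta .
\end{equation}

Now choose the coloring uniformly at random. Since the transformations are non-overlapping, distinct values of $\alpha$ send pixel $i$ to distinct columns. So $A_i$ is a uniformly random union of level sets of $\alpha$. The function $\phi_i$ is symmetric and submodular. As in \cite{FMV11}, pair $A_i\cap A$ with its complement in $A$, and then $A_i\cap B$ with its complement in $B$. Submodularity gives
\[
\E\,\phi_i(A_i)\geq\tfrac14\left[\phi_i(\emptyset)+\phi_i(A)+\phi_i(B)+\phi_i(S)\right]=\tfrac12\phi_i(A).
\]
With \eqref{eq:budget} and \eqref{eq:color}, this yields
\begin{equation}\label{eq:four}
\sum_i\left[\phi_i(A)+D(Q_i\|p_S)\right]\leq4\zeta .
\end{equation}

Each summand in \eqref{eq:four} is nonnegative. It is also at least the mean of $\log(p_S/(p_Ap_B))$ under $Q_i$, since that mean equals
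\[
\phi_i(A)+D(Q_{i,A}\|p_A)+D(Q_{i,B}\|p_B)-D(Q_i\|p_S).
\]
Taking $E$ to be the event in \eqref{eq:density} gives $t\leq4\zeta$. By Jensen's inequality, each summand is moreover at least $-2\log\sum\sqrt{p_S\,Q_{i,A}\,Q_{i,B}}\geq J(A;B)$. This gives \eqref{eq:half}.
\end{IEEEproof}

\subsection{Short Descriptions of Patterns}

We wish to split $[m]$ repeatedly along patterns that the data do not exclude, and to bound the information density of each split by \eqref{eq:density}. The blocks will depend on the data, so we must pay for describing them. The next lemma turns several data-dependent lists into one fixed list.

\begin{lemma}\label{lem:dictionary}
Let $y_1,\dots,y_k$ be independent. For each $u\in[k]$, let $\calS_u$ be a subset of a fixed finite set that is determined by $(y_{u'})_{u'\neq u}$ and has at most $L\geq1$ elements. For every $\eta\in(0,1)$ there is a deterministic set $\calD$ with
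\[
|\calD|\leq L(L/\eta)^k,\qquad \prob{\textstyle\bigcap_u\calS_u\not\subseteq\calD}\leq\eta .
\]
\end{lemma}
\begin{IEEEproof}
Let $\calD$ consist of the elements that lie in $\bigcap_u\calS_u$ with probability at least $(\eta/L)^k$. These probabilities sum to at most $L$, which bounds $|\calD|$. Let $E$ be the failure event and suppose $\delta=\prob{E}>0$. Partition $E$ into events $E_\alpha$ according to the first element $\alpha$ of $\bigcap_u\calS_u\setminus\calD$.

For $g\geq0$, write $\Ent(g)=\E[g\log g]-\E g\log\E g$. The tensorization inequality \cite[Ch.~4]{BLM13} states that $\Ent(g)\leq\sum_u\E\,\Ent_u(g)$, where $\Ent_u$ is computed over $y_u$ with the other variables fixed. Apply it to the indicator of $E_\alpha$ and sum over $\alpha$. The left side is $\sum_\alpha\prob{E_\alpha}\log(1/\prob{E_\alpha})\geq\delta k\log(L/\eta)$.

Given all variables but $y_u$, at most $L$ of the events $E_\alpha$ are possible. If $\delta_u$ is the conditional probability of $E$, term $u$ on the right is thus at most $\E[\delta_u\log(L/\delta_u)]\leq\delta\log(L/\delta)$. Hence $\delta\leq\eta$.
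\end{IEEEproof}

A family of sets \emph{shatters} a set $W$ if its traces on $W$ include all subsets of $W$. We use the Sauer--Shelah lemma \cite{Sauer72} in the following form: a family on at most $m$ points that shatters no set of more than $v$ points has at most $(m+1)^v$ members. Set
\begin{gather*}
b=\lceil\log_2(m+1)\rceil,\qquad \beta=\lceil\log_2q\rceil,\qquad \Delta=\log(6m\beta2^b\ell/\epsilon),\\
\Gamma=b(b^3+\beta),\qquad \Gamma'=(b+1)\Gamma+b\Delta+1,\qquad M=\lceil416\,b^2\Gamma'\rceil .
\end{gather*}
Take $N$ from Cor.~\ref{cor:test}. Since $b$, $\beta$ and $\Delta$ are $O(\log(mq/\epsilon))$, the hypothesis of Thm.~\ref{thm:main}(b) ensures $n\geq bNM$. Fix disjoint batches $y_1,\dots,y_b$ of $NM$ columns of $x$, and write $\imath_u$ for $\imath_{y_u}$. The batches appear only in the analysis.

Encode the elements of $[q]$ by $\beta$ bits. Each bit of a pattern splits $[m]$ into two \emph{sides}, one of which may be empty. A \emph{label} is the restriction of a pattern to a nonempty set. A \emph{code} is a deterministic function $c$ from labels to $[0,\infty]$ with $\sum_\alpha e^{-c(\alpha)}\leq1$.

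\begin{defn}
A pattern $\varphi$ is \emph{$c$-light} on batch $u$ if, for every nonempty $S\subseteq[m]$ and the sides $A,B$ of every bit of $\varphi$,
\[
\imath_u(S\cap A;S\cap B)\leq4\left(c(\varphi|_S)+\Delta\right).
\]
\end{defn}

Constant patterns are always light. Summing \eqref{eq:density} over labels and bits shows that, for any code and batch,
\begin{equation}\label{eq:light}
\prob{\sigma\text{ is not $c$-light on batch }u}\leq\beta e^{-\Delta}.
\end{equation}

We will construct a code $c_U$ for every nonempty $U\subseteq[b]$, by induction on $|U|$. Given the codes for all nonempty subsets of $U$, define the following objects.
\begin{itemize}
\item $\calL_U$ is the set of patterns that are $c_{U'}$-light on batch $u$ whenever $u\in U'\subseteq U$. In particular, $\calL_\emptyset$ contains all patterns.
\item $\calH_U$ is the family of sides of patterns in $\calL_U$. It contains $\emptyset$ and $[m]$.
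\item $v_U(S)$ is the largest size of a subset of $S$ shattered by $\calH_U$. It is at least $1$ if $S\neq\emptyset$.
\item A \emph{$U$-cell} is a nonempty intersection of at most $b^2$ members of $\calH_U$.
\item $\calS_U(v)$ is the set of labels $\varphi|_S$ with $\varphi\in\calL_U$, $S$ a $U$-cell, and $v_U(S)\leq v$.
\end{itemize}
These objects depend only on the batches in $U$. The families $\calL_U$ and $\calH_U$, and the family of cells, can only grow when $U$ shrinks.

\begin{lemma}\label{lem:count}
For all $U$ and $v\geq1$, $|\calS_U(v)|\leq e^{\Gamma v}$.
\end{lemma}
\begin{IEEEproof}
Let $\calF$ be the family of $U$-cells $S$ with $v_U(S)\leq v$, and suppose that $\calF$ shatters $W$. Then some member of $\calF$ contains $W$, so $v_U(W)\leq v$. Hence $\calH_U$ has at most $2^{bv}$ traces on $W$, and the cells have at most $2^{b^3v}$. It follows that $|W|\leq b^3v$, and a second use of the Sauer--Shelah lemma gives $|\calF|\leq2^{b^4v}$. A label on $S\in\calF$ is determined by $\beta$ traces of $\calH_U$ on $S$, so there are at most $2^{b\beta v}$ labels on each cell.
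\end{IEEEproof}

To construct $c_U$, note that the sets $\calS_{U\setminus\{u\}}(v)$, $u\in U$, are already defined. For each $v\in[m]$, apply Lem.~\ref{lem:dictionary} to them with $L=e^{\Gamma v}$ and $\eta=e^{-\Delta}$. This gives a deterministic set $\calD_{U,v}$ of at most $e^{(\Gamma'-1)v}$ labels with
\begin{equation}\label{eq:dict}
\prob{\textstyle\bigcap_{u\in U}\calS_{U\setminus\{u\}}(v)\not\subseteq\calD_{U,v}}\leq e^{-\Delta}.
\end{equation}
Put $c_U(\alpha)=\Gamma'\min\{v:\alpha\in\calD_{U,v}\}$, with $\min\emptyset=\infty$. This is a code, since $\sum_{v\geq1}e^{-v}\leq1$.

\subsection{Error Analysis}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:main}(b)]
Let $1_S$ be the label on $S$ with constant value $1$. Consider three events.
\begin{enumerate}
\item[(E1)] The error pattern $\sigma$ is not in $\calL_{[b]}$.
\item[(E2)] The event in \eqref{eq:dict} occurs for some $U$ and $v$.
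\item[(E3)] For some nonempty $U$, some batch $u$, and some partition $P$ with $|P|\geq2$,
\[
\imath_u(P)+\sum_{S\in P}c_U(1_S)\leq M(|P|-1)/8 .
\]
\end{enumerate}
By \eqref{eq:light} and \eqref{eq:dict}, the first two have probabilities at most $b2^b\beta e^{-\Delta}$ and $m2^be^{-\Delta}$.

For the third, take $\calG$ from Cor.~\ref{cor:test}. A change of measure gives $\prob{y_u\in\calG,\ \imath_u(P)\leq t}\leq e^tp_P(\calG)$. So, for fixed $U,u,P$, the inequality in (E3) holds together with $y_u\in\calG$ with probability at most $e^{-M/8}\prod_{S\in P}e^{-c_U(1_S)}$. The sum of these products over all partitions is at most $\sum_k1/k!\leq e$. Thus (E3) has probability at most $be^{-M/100}+b2^be^{1-M/8}\leq4b2^be^{-\Delta}$.

The three probabilities total at most $6m\beta2^be^{-\Delta}=\epsilon/\ell$. By a union bound over scenes, it remains to show that $\sigma$ is constant when none of the events occurs.

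Suppose instead that none occurs and $\sigma$ is not constant. Then $\calH_{[b]}$ shatters a pair of modalities, so $v_{[b]}([m])\geq2$. We refine a partition $P$ in phases, starting from $P=\{[m]\}$ and $U=[b]$.

At the start of a phase, choose in each block of $P$ a largest subset shattered by $\calH_U$. Call the chosen points \emph{terminals}, and let $V=\sum_{S\in P}v_U(S)$ be their number. The terminals and $V$ stay fixed during the phase, which repeats the following steps.
\begin{enumerate}
\item If $\sum_{S\in P}v_{U\setminus\{u\}}(S)>2V$ for some $u\in U$, remove $u$ from $U$ and start a new phase from the current $P$.
\item Otherwise, if every block contains exactly one terminal, stop.
\item Otherwise, split each block that has two or more terminals by a member of $\calH_U$ that divides its terminals as evenly as possible. Such a member exists because these terminals are shattered.
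\end{enumerate}
The number $V$ starts at $2$ or more, more than doubles from one phase to the next, and never exceeds $m$. So there are fewer than $b$ phases, and $U$ stays nonempty. Each phase executes step 3 at most $b$ times. Hence every block is always a $U$-cell.

Consider any time at which the condition in step 1 fails. Let $S\in P$, let $\varphi\in\calL_U$, and let $v(S)=\max_{u\in U}v_{U\setminus\{u\}}(S)$. The label $\varphi|_S$ lies in $\calS_{U\setminus\{u\}}(v(S))$ for every $u\in U$. Since (E2) does not occur, $c_U(\varphi|_S)\leq\Gamma'v(S)$. Also $\sum_{S\in P}v(S)\leq2bV$. So, for any choice of patterns $\varphi_S\in\calL_U$,
\begin{equation}\label{eq:codes}
\sum_{S\in P}c_U(\varphi_S|_S)\leq2b\Gamma'V .
\end{equation}

Let $u$ be a batch that remains in $U$ at the end. Each split uses a side of a pattern that is $c_U$-light on batch $u$, for the current $U$. There are at most $V$ blocks, so by \eqref{eq:codes} one execution of step 3 increases $\imath_u(P)$ by at most $4(2b\Gamma'V+\Delta V)\leq12b\Gamma'V$.

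The final partition has $|P|=V\geq2$, and the values of $V$ over all phases sum to at most $2|P|$. Therefore $\imath_u(P)\leq24b^2\Gamma'|P|$. Applying \eqref{eq:codes} at the end with constant patterns,
\[
\imath_u(P)+\sum_{S\in P}c_U(1_S)\leq26b^2\Gamma'|P|\leq52b^2\Gamma'(|P|-1)\leq M(|P|-1)/8 .
\]
This is (E3), a contradiction.
\end{IEEEproof}

\section{Logarithmic Resolution and Universality}

\subsection{When Partition Information Suffices}

\begin{defn}
The law $p$ is \emph{$\theta$-regular} if $J(A;B)\geq\theta\,I(X_A;X_B)$ for all disjoint $A,B\subseteq[m]$, where $X\sim p$.
\end{defn}

\begin{theorem}\label{thm:log}
For every $p$, an error probability of at most $1/4$ requires $n\MPI\geq\frac1{12}\log q$. If $p$ is $\theta$-regular, then posterior sampling has $P_e\leq\epsilon$ whenever
\[
\theta\,n\MPI\geq16\log_2m\,\log q+8\log(mq/\epsilon).
\]
\end{theorem}
\begin{IEEEproof}
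Apply Lem.~\ref{lem:fano} with $G=\Omega$. Since $p_P$ is invariant under $\tau$, we have $I(\tau;\tau\bfX)\leq\ell nD(p\|p_P)$. Since $|\Omega|\geq q^{\ell/2}$, the first claim follows.

Let $\gamma=2\log q$, let $\gamma_0=\log(m^2q^2/\epsilon)$, and let $h$ be the binary entropy in bits. We claim that every partition $P$ with $k\geq2$ blocks has a set $S$ of $s\geq2$ blocks such that each split of $S$ into parts $A,B$ of $w$ and $s-w$ blocks satisfies
\begin{equation}\label{eq:expand}
nJ(A;B)/4\geq\gamma\,s\,h(w/s)+\gamma_0 .
\end{equation}
If not, split $[m]$ recursively along violating splits until the blocks of $P$ are reached. Over these $k-1$ splits, the mutual informations sum to $D(p\|p_P)$, and the terms $s\,h(w/s)$ sum to $k\log_2k$. Hence
\[
\theta n(k-1)\MPI/4<\gamma k\log_2k+\gamma_0(k-1)\leq(k-1)(2\gamma\log_2m+\gamma_0),
\]
contrary to the hypothesis.

We next bound the probability that $\sigma$ is constant on each block of such an $S$ but not on their union. Suppose first that its most frequent value is taken on $s-w\geq s/3$ blocks, and split these from the rest. Since $w\leq2\min\{w,s-w\}\leq s\,h(w/s)$, there are at most $q\binom sw q^w\leq qe^{\gamma sh(w/s)}$ such labels for each $w$. In the remaining case, some union of level sets has between $s/3$ and $2s/3$ blocks. For this split $e^{\gamma sh(w/s)}\geq q^s$, which bounds the number of all labels. By \eqref{eq:half} and \eqref{eq:expand}, the total probability is at most $sqe^{-\gamma_0}$.

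Start from the partition into singletons and repeatedly merge such a set $S$ into one block. This is a deterministic sequence of fewer than $m$ merges. A union bound over merges and scenes gives $P_e\leq\ell m^2qe^{-\gamma_0}\leq\epsilon$.
\end{IEEEproof}

\begin{remark}[Linear models]
Let $p$ be uniform on a linear code. Apart from zero rows and columns, $\sqrt{p_{A\cup B}}$ is a direct sum of $e^{I(X_A;X_B)}$ identical constant blocks, so $\theta=1$. For example, a Reed--Solomon code of rate $1/2$ over $r\geq m$ symbols has $\MPI\geq\frac12\log r$, and $O(\log(q/\epsilon))$ pixels suffice. Any $m/2$ of its modalities are independent, so registration in blocks of constant size fails at every resolution.
\end{remark}

\begin{remark}[Gaussian models]
Let $p$ be a nondegenerate Gaussian density, and let $\varrho_i$ be the canonical correlations between $A$ and $B$. The fourth powers of the singular values of $\sqrt{p_{A\cup B}}$ sum to $\prod_i(1-\varrho_i^2)^{1/2}=e^{-I(X_A;X_B)}$, so $J\geq I/2$; see \cite{DCK19,WH26}. Under increasingly fine quantization the mutual informations converge. So do the values of $J$, because the square roots of the densities converge in $L^2$. A sufficiently fine quantization is therefore $\frac13$-regular with nearly the same $\MPI$. The converse needs no quantization. Thus, for every nondegenerate covariance and constant error probability, the resolution lies between $c\log q/\MPI$ and $\lceil C\log m\log q/\MPI\rceil$.
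\end{remark}

\begin{remark}[The factor $\log m$]
As shown in \cite{RV17}, $\Omega(\log m)$ pixels may be needed with only two transformations. Let the modalities observe a uniform bit through independent binary symmetric channels of crossover probability $1/4$. Then $\theta$ and $\MPI$ are bounded below uniformly in $m$. Given the scene, each image is independently all zero with probability at least $4^{-n}$, and the transformation of such an image can only be guessed. So the factor $\log m$ in Thm.~\ref{thm:log} cannot be removed.
\end{remark}

\subsection{Unknown Distributions}\label{sec:univ}

\begin{corollary}
Let $\mathfrak{F}$ be a finite family of laws. There is one algorithm that, for every $p\in\mathfrak{F}$, has $P_e\leq\epsilon$ whenever $p$ satisfies the sufficient condition of Thm.~\ref{thm:main} or of Thm.~\ref{thm:log} with $\epsilon/|\mathfrak{F}|$ in place of $\epsilon$.
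\end{corollary}
\begin{IEEEproof}
Put the uniform prior on $\mathfrak{F}$, and sample the law and $\hat\omega$ jointly from the posterior. Condition on the true law being $p$, and restrict the measure to the event that the sampled law is $p'$. The true and the sampled configurations are exchangeable. So, under this subprobability measure, the laws of $\bfX$ and $\bfX'$ are bounded pointwise by the i.i.d.\ laws of $p$ and $p'$, respectively. This is all that Lem.~\ref{lem:pattern} and the subsequent proofs use. Each $p'$ thus contributes at most $\epsilon/|\mathfrak{F}|$ to the error probability.
\end{IEEEproof}

Some restriction on the family is needed. Let $\ell=1$ and $|\Pi|=2$. Let the first $m-1$ modalities be noisy copies of a bit as above, and let the last pixel be a Boolean function $g$ of the other $m-1$. Suppose that $g$ is known and takes each value with probability at least $1/4$. Then $O(\log m)$ pixels suffice: register the first $m-1$ images in pairs, evaluate $g$, and compare with the last image.

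A uniformly random $g$ has this balance with probability $1-o(1)$. However, the $n$ inputs to $g$ are distinct except with probability $n^2(5/8)^{m-1}$. When they are distinct, the last image is, on average over $g$, uniform noise independent of the others. An algorithm that does not know $g$ therefore needs $e^{\Omega(m)}$ pixels to achieve $P_e\leq1/4$ for all balanced $g$.

\section{Conclusion}

We showed that the minimum swap information determines the resolution needed for joint clustering and registration, up to polylogarithmic factors, under arbitrary dependence among any number of modalities. For linear and Gaussian models, the minimum partition information determines it up to a factor $O(\log m)$.

We have not optimized the exponents in Thm.~\ref{thm:main}, and we do not know whether the product $\log m\log q$ in Thm.~\ref{thm:log} can be replaced by a sum. Lem.~\ref{lem:pattern} uses non-overlapping transformations, so the extension to groups in which every pixel is fixed by some rotation also remains open.

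\end{document}
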